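# Thresholds, Margins and the Dimension of Box Embeddings for Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic box embeddings can represent any directed acyclic graph (DAG) with $n$ nodes and maximum degree $\Delta$ in $O(\Delta\log n)$ dimensions. Recent bounds on boxicity reduce this to $O(\Delta\log\Delta)$, but the resulting embeddings may give true edges polynomially small probabilities. We show that the dependence on $n$ returns once the probabilities must be usable. Our results concern zero-temperature boxes that classify every ordered pair of nodes correctly.

For $\Delta$ between a large constant and $n^{1/25}$, we give a DAG that needs $\Omega(\log n/\log\log n)$ dimensions for every threshold in $[n^{-c},1-1/n]$, where $c>0$ is an absolute constant. The same DAG needs $\Omega(\Delta\log n/\log(\Delta\log n))$ dimensions for every fixed margin. We also determine the dimension in which the cross-entropy loss can be driven to zero. For DAGs of maximum degree $\Delta\ge3$ and depth $D\ge 1$, it is $\Theta(\Delta\log(\Delta D))$ in the worst case.

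## 1 Introduction

Box embeddings [13] assign an axis-parallel box to each node of a graph. They score the edge $(i,j)$ by the fraction of the box of $j$ that lies in the box of $i$. Boratko et al. [4, Theorem 2] proved that thresholding this score can produce any DAG. Their construction takes an intersection representation of the underlying undirected graph and adds one coordinate to orient the edges. With the boxicity bound of [5], it uses $O(\Delta\log n)$ dimensions [4, Proposition 3].

How far can this bound be improved? Boxicity is now known to be $O(\Delta\log\Delta)$ [10], so the factor $\log n$ appears to be unnecessary. However, the construction only guarantees that an edge has probability about $(2n)^{-d}$ in dimension $d$. A model trained with binary cross entropy is asked for much more, namely high probability on edges and low probability elsewhere.

We show that under such requirements the original bound is close to the truth. The table gives worst-case dimensions for $\Delta$ between a large constant and $n^{1/25}$.

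| Requirement | Lower bound | Upper bound |
|---|---|---|
| Some threshold, however small | – | $O(\Delta\log\Delta)$ [4, 10] |
| Threshold in $[n^{-c},1-1/n]$ | $\Omega(\log n/\log\log n)$ | $O(\Delta\log n)$ |
| Fixed margin | $\Omega(\Delta\log n/\log(\Delta\log n))$ | $O(\Delta\log n)$ |
| Loss tending to zero | $\Omega(\Delta\log n)$ | $O(\Delta\log n)$ |

All entries in the last three rows are proved here. For polylogarithmic $\Delta$ in this range, a fixed margin therefore allows an improvement of at most a factor $O(\log\log n)$. Vanishing loss allows only a constant factor.

## 2 Background

A *box embedding* in dimension $d$ gives each node $v$ a box $\operatorname{Box}(v)=\prod_{k=1}^d I_k(v)$, where the $I_k(v)$ are closed intervals of positive length. We write

$$P(i\mid j)=\prod_{k=1}^d p_k(i\mid j),\qquad p_k(i\mid j)=\frac{|I_k(i)\cap I_k(j)|}{|I_k(j)|}.$$

This is the zero-temperature model used in the capacity proofs of [4]. Its energy is $-\ln P(i\mid j)$.

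Let $G=(V,E)$ be a DAG. If $(i,j)\in E$, we call $j$ a *child* of $i$. A *non-edge* is an ordered pair of distinct nodes outside $E$. Degree counts edges in both directions, and depth is the number of edges on a longest directed path. We write $\log$ for $\log_2$.

**Definition 1.** An embedding represents $G$ *with threshold* $\tau$ if, for distinct $i,j$, we have $P(i\mid j)>\tau$ exactly when $(i,j)\in E$. It has *margin* $\gamma$ if the smallest probability of an edge exceeds the largest probability of a non-edge by at least $\gamma$. The *zero-loss dimension* of $G$ is the least $d$ in which every margin $\gamma<1$ is attainable.

The zero-loss dimension is the least $d$ in which the cross entropy, summed over all ordered pairs of distinct nodes, has infimum zero. Margins also arise under much weaker demands. If every pair has loss at most $\ln2-\delta$, slightly better than a fair coin, then the embedding has margin $\delta$.

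## 3 Representational Capacity

### 3.1 Thresholds

**Theorem 1.** *There are constants $c>0$ and $\Delta_1$ such that the following holds for all large $n$ and all $\Delta_1\le\Delta\le n^{1/25}$. Some $n$-node DAG of maximum degree at most $\Delta$ requires*

$$d\ \ge\ c\,\frac{\log n}{\log\log n}$$

*in every box embedding that represents it with a threshold $\tau\in[n^{-c},\,1-1/n]$.*

No margin is assumed, and the coordinates may be arbitrary reals. In particular, the usual rule $P(i\mid j)>1/2$ cannot represent all bounded-degree DAGs in bounded dimension.

The lower limit on $\tau$ has the right form. For fixed $\Delta$, the construction of [4] combined with [10] uses $O(1)$ dimensions and a threshold $n^{-O(1)}$. Theorem 1 shows that a polynomially small threshold cannot be replaced there by a moderate one.

### 3.2 Margins

**Theorem 2.** *The DAG in Theorem 1 can be chosen so that, for every $\gamma\in(0,1)$, each box embedding with margin $\gamma$ satisfies $d\log(2d\Delta/\gamma)\ge c\,\Delta\log n$. Consequently*

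$$d=\Omega\!\left(\frac{\Delta\log n}{\log(\Delta\log n/\gamma)}\right).$$

Both proofs begin by rounding each box outward to a random grid whose mesh depends on the size of the box. Most edges then become exact containments. Our graph is built from graphs that keep long paths after a small constant fraction of their edges is deleted, so long nested chains survive. Two boxes of similar shape on one chain are hard to tell apart. This forces many different shapes, and hence many coordinates.

### 3.3 Vanishing Loss

**Theorem 3.** *(a) For $\Delta\ge3$ and $D\ge1$, the largest zero-loss dimension of a DAG with maximum degree at most $\Delta$ and depth at most $D$ is $\Theta(\Delta\log(\Delta D))$.*

*(b) For large $n$ and $3\le\Delta\le\sqrt n$, the largest zero-loss dimension of an $n$-node DAG with maximum degree at most $\Delta$ is $\Theta(\Delta\log n)$.*

The upper bound applies to every threshold in $(0,1)$ and every margin below $1$, which gives the remaining entries of the table.

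Part (a) also locates the source of the logarithm. DAGs of bounded degree and bounded depth have bounded zero-loss dimension, however many nodes they contain. The lower bounds therefore cannot come from a packing argument on the nodes alone. Depth, which enters [4, Proposition 3] only through precision, also controls dimension.

## 4 Related Work

**Boxicity and poset dimension.** The bound of Chandran et al. [5] was improved in a line of work including Scott and Wood [12] and, most recently, Groenland et al. [10]. The final bound matches the lower bound of Erdős et al. [7]. These estimates depend only on $\Delta$. We know of no earlier lower bound for probabilistic boxes that grows with $n$ at fixed degree. Our upper bound adapts the random coloring, local lemma and reversed orders of [10], which builds on Füredi and Kahn [8].

**Margins for vectors.** Bhattacharjee and Dasgupta [3] introduced robustness for Euclidean embeddings of directed graphs. Bangachev et al. [2] study margin and dimension for retrieval, and Gokhale et al. [9] bound the dimension of reachability embeddings. These works use distances or inner products rather than volume ratios.

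**Depth-robust graphs.** We use the sparse depth-robust graphs of Schnitger [11]. The connectivity property in Lemma 3 is a variant of the property of his *grates*. Randomly shifted nested grids are a standard tool, used for example by Arora [1].

## 5 Conclusion

The dimension bound $O(\Delta\log n)$ is optimal for vanishing loss when $3\le\Delta\le\sqrt n$. For large constant degree, it is within a factor $O(\log\log n)$ of optimal at every fixed threshold or margin. We do not know whether that last factor can be removed.

Our lower bounds concern exact representation by zero-temperature boxes. They do not address small average error, Gumbel boxes [6], or the learned temperatures of [4].

## A Hard Graphs and Random Rounding

### A.1 The Graphs

**Fact 1** (Schnitger [11]). *There are constants $\delta_0,\beta_0>0$ such that, for all large $N$, some $N$-node DAG of in-degree at most $\delta_0$ retains a directed path of length at least $N^{2/3}$ after any $\beta_0N$ edges are deleted.*

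Sizes missing from Schnitger's family are obtained by adding isolated nodes.

We can bound the out-degree as well. Nodes of out-degree above $2\delta_0^2/\beta_0$ have at most $\beta_0N/2$ incoming edges in total. A path avoiding those edges can visit such a node only at its start. Removing all edges at these nodes therefore gives a DAG $H$ with the following property, for constants $\Delta_0\ge 1$ and $\beta\in(0,1)$:

> $H$ has maximum degree at most $\Delta_0$. After any $\beta N$ edges are deleted, it contains a directed path with $2m$ nodes, where $m=\lceil\sqrt N\rceil$.

Fix the constants

$$\alpha=\frac{\beta}{4\Delta_0},\qquad \alpha_1=\frac{\alpha^2}{4},\qquad \zeta=\frac{\alpha_1^2}{4},\qquad C=\frac{12(\Delta_0+1)}{\zeta}.$$

Let $B$ and $Z$ be disjoint copies of $H$, each with a fixed topological order. Let $\sigma=(\sigma_1,\dots,\sigma_r)$ be a tuple of bijections $Z\to B$. The DAG $G_\sigma$ consists of these two copies, a source $a_z$ for each $z\in Z$, and the edges

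$$a_z\to z,\qquad a_z\to\sigma_t(z),\qquad \sigma_t(z)\to z\qquad(z\in Z,\ t\in[r]).$$

Repeated edges are merged. The maximum degree is at most $2r+\Delta_0+1$. Given $n$ and $\Delta$, we take $N=\lfloor n/3\rfloor$ and $r=\lfloor(\Delta-\Delta_0-1)/2\rfloor$, and pad with isolated nodes. For large $\Delta_1$ we have $\Delta/3\le r\le N^{1/25}$.

A *path system* is a family of node-disjoint directed paths in $H$, each with $2m$ nodes. Each path has a first half and a second half. Let $\mathcal S$ consist of all subsets of $Z\times B$ obtained as follows: choose a path system in each of $Z$ and $B$, and take a union of products of a half-path in $Z$ with a half-path in $B$.

For $S\subseteq Z\times B$, put

$$\mu(S)=\frac{|S|}{N^2},\qquad \nu(S)=\frac{|\{(z,t):(z,\sigma_t(z))\in S\}|}{rN}.$$

Call $\sigma$ *balanced* if $|\nu(S)-\mu(S)|\le\zeta$ for all $S\in\mathcal S$.

**Lemma 1.** *If $r$ exceeds a sufficiently large constant, at least half of all tuples are balanced.*

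*Proof.* A path system is determined by its edge set and has at most $\sqrt N$ half-paths. Hence $|\mathcal S|\le2^{\Delta_0N}2^N$.

For uniformly random $\sigma$, we have $\mathbb E\,\nu(S)=\mu(S)$. Expose its $rN$ values one at a time. A transposition changes $rN\nu(S)$ by at most $2$, so the martingale differences are bounded by $2$. By Azuma's inequality, a given $S$ fails with probability at most $2\exp(-\zeta^2rN/8)$. A union bound completes the proof. $\square$

### A.2 Rounding

Fix an integer $M\ge2$ and a number $\kappa\in(0,1]$. We perform the following experiment independently in each coordinate.

Draw $u$ uniformly from $[0,1)$. The *mesh at level* $\ell\in\mathbb Z$ is $M^{\ell+u}$. The grid of mesh $s$ is $\xi+s\mathbb Z$, where $\xi$ is uniform modulo the mesh at a fixed level above all those in use. The grids in use are nested, and each is uniformly shifted.

For an interval $I$, let $s(I)$ be the smallest mesh that is at least $\kappa|I|$. Let $\hat I$ be the smallest interval containing $I$ with endpoints on the grid of mesh $s(I)$. Then

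$$s(I)=\kappa|I|M^{X}\ \text{ with $X$ uniform on }[0,1),\qquad |\hat I|\le|I|+2s(I)\le 3s(I)/\kappa.\tag{1}$$

If $I\subseteq J$, then $s(I)\le s(J)$ and $\hat I\subseteq\hat J$.

Write $s_k(v)=s(I_k(v))$. Define $i\succeq j$ to mean that $s_k(j)\le s_k(i)$ and $\hat I_k(j)\subseteq\hat I_k(i)$ for every $k$. This relation is reflexive and transitive.

**Lemma 2.** *If $P(i\mid j)\ge e^{-\theta}$, then $\Pr[i\not\succeq j]\le 3\theta/(\kappa\ln M)$.*

*Proof.* Fix $k$. Put $I=I_k(i)$, $J=I\cup I_k(j)$, $p=p_k(i\mid j)$ and $\rho=|J|/|I|$. Since $p|I_k(j)|\le|I|$, we have $\rho\le1+(1-p)/p=1/p$.

The conditions in coordinate $k$ hold whenever $s(J)=s(I)$ and $\hat J=\hat I$. The meshes differ with probability at most $\ln\rho/\ln M$. If they agree but $\hat J\ne\hat I$, then the closure of $J\setminus I$ contains a point of the grid of mesh $s(I)$. With $y=(\rho-1)/\kappa$, this has probability at most

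$$\mathbb E\min(1,yM^{-X})\le\frac1{\ln M}\int_0^\infty\frac{2ye^{-x}}{1+ye^{-x}}\,dx=\frac{2\ln(1+y)}{\ln M}\le\frac{2\ln\rho}{\kappa\ln M}.$$

The last step is Bernoulli's inequality. Thus coordinate $k$ fails with probability at most $3\ln(1/p)/(\kappa\ln M)$. Summing over $k$ proves the lemma. $\square$

### A.3 Nested Chains

For $(z,b)\in S$, we call $z$ and $b$ *partners*.

**Lemma 3.** *Let $\sigma$ be balanced. Suppose that every edge of $G_\sigma$ has probability at least $e^{-\theta}$, and that $\kappa\ln M\ge C\theta$. With probability at least $3/4$, there is a set $S\in\mathcal S$ such that:*

1. *$\mu(S)\ge\alpha_1$, and $b\succeq z$ for all $(z,b)\in S$.*
2. *The nodes of $B$ that have partners form at most $\sqrt N$ disjoint directed paths, called* chains. *If $b$ precedes $b'$ on a chain, then $b\succeq b'$.*
3. *All nodes of a chain have the same partners, and there are at least $\alpha_1N$ of them.*

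*Proof.* Call an edge $(i,j)$ *broken* if $i\not\succeq j$. Let $Y$ be the number of broken edges inside $B$ and $Z$ divided by $N$, plus the fraction of pairs $(z,t)$ for which $\sigma_t(z)\to z$ is broken. Lemma 2 gives $\mathbb EY\le3(\Delta_0+1)/C=\zeta/4$. So $Y\le\zeta\le\beta/2$ with probability at least $3/4$. Assume this event.

In each copy of $H$, repeatedly choose an unbroken path with $2m$ nodes and delete all edges incident to it. Each step deletes at most $2m\Delta_0$ edges. We therefore obtain more than $\beta N/(4m\Delta_0)=\alpha N/m$ paths. Write $F_1,F_2$ for the halves of a chosen path $F$ in $B$, and $Q_1,Q_2$ for those of a chosen path $Q$ in $Z$.

Call $(Q,F)$ *linked* if an unbroken edge runs from $F_2$ to $Q_1$. The union of $Q_1\times F_2$ over unlinked pairs has $\nu\le\zeta$, and hence $\mu\le2\zeta$. The union over all pairs has $\mu\ge\alpha^2$.

All halves have the same size. So the union of $Q_2\times F_1$ over linked pairs has $\mu\ge\alpha^2-2\zeta\ge2\alpha_1$. By transitivity, $b\succeq z$ for every $(z,b)$ in this union.

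Finally, discard each $F_1$ whose nodes have fewer than $\alpha_1N$ partners. This lowers $\mu$ by at most $\alpha_1$. The remaining set is $S$, and the remaining halves $F_1$ are the chains. $\square$

## B Proof: Moderate Thresholds Require Growing Dimension

**Theorem 1** (for the graphs of Appendix A). *If $\sigma$ is balanced and $\tau\in[n^{-c},1-1/n]$, then representing $G_\sigma$ with threshold $\tau$ requires $d\ge c\log n/\log\log n$.*

*Proof.* Suppose that $d<c\log n/\log\log n$. Put

$$\theta=\ln(1/\tau)\in[1/n,\ c\ln n],\qquad \kappa=\min(1,2C\theta),\qquad M=\lceil e^{C\theta}\rceil,\qquad h=\frac{\min(\theta,1)}{8d}.$$

If $\kappa<1$, then $M=2$. In all cases $\kappa\ln M\ge C\theta$ and $\ln M\le C\theta+1$. We will find a node with more than $\Delta$ children.

**A common reference point.** Let $\rho_k(b,z)$ be the length of the convex hull of $I_k(b)\cup I_k(z)$, divided by $|I_k(b)|$. Call $(z,b)$ *near* if $\prod_k\rho_k(b,z)\le3^dM^C$.

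If $b\succeq z$, then (1) gives $\rho_k(b,z)\le3M^{X_k}$ for independent uniform variables $X_k$. Since $\Pr[X_k\ge x]\le e^{-x}$ for all real $x$, a pair that is not near satisfies

$$\Pr[b\succeq z]\le\exp\Big(-\sum_k\log_M(\rho_k(b,z)/3)\Big)\le e^{-C}\le\zeta/4.$$

By Markov's inequality, we can fix an outcome in which Lemma 3 holds and at most $\zeta N^2$ pairs of $S$ are not near.

Call $b$ *anchored* if one of its partners is its child. We have $\nu(S)\ge\alpha_1/2$, and each $b$ equals $\sigma_t(z)$ for exactly $r$ pairs $(z,t)$. Hence at least $\alpha_1N/2$ nodes are anchored. They occur in at least $\alpha_1^2N^2/2=2\zeta N^2$ pairs of $S$, of which at least $\zeta N^2$ are near.

Some $z^*$ is therefore a near partner of every node in a set $B^*$ of at least $\zeta N$ anchored nodes. Translate the boxes and grids so that $0\in\operatorname{Box}(z^*)$. If $b\in B^*$ and $f$ is the last node of its chain, then $f$ has the same partners as $b$. It follows that

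$$0\in\hat I_k(f)\subseteq\hat I_k(b),\qquad I_k(b)\cap\hat I_k(f)\ne\emptyset.\tag{2}$$

**Types.** Let $T=O(\log n)$ be the least integer with $M^{T-1}\ge3/h$. By (1),

$$s(I)\ge M^Ts(I')\quad\Longrightarrow\quad|\hat I'|\le h|I|.\tag{3}$$

Each quantity $\min(s_k(b)/s_k(f),M^T)$ is monotone along a chain. Cut the chain wherever one of them changes. This produces at most $dT+1$ *segments*.

The *type* of $b\in B^*$ records its segment and the following data for each $k$. Here $I=I_k(b)=[L,R]$, $\hat I=[\hat L,\hat R]$ and $s=s_k(b)$.

- The level of $s$ modulo $T$.
- Whether $L\le-h|I|$, and whether $R\ge h|I|$.
- If $\kappa<1$: the integer parts of $(L-\hat L)/w$ and $(\hat R-R)/w$, where $w=hs/(2\kappa)$.
- If $\kappa=1$: the integer $j=\lfloor\log(s/|I|)\rfloor$, and the integer parts of $L/w$ and $R/w$, where $w=h2^{-j}s$.

In both cases $w<2h|I|$.

When $\kappa<1$, each integer part takes $O(\kappa/h)=O(d)$ values. When $\kappa=1$, we have $j=O(\log n)$, $1/h=O(d)$ and $|L|,|R|\le\rho_k(b,z^*)|I|$. Since $(z^*,b)$ is near, self-delimiting codes for all the integer parts then use

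$$O\Big(\sum_k\log\big(2\rho_k(b,z^*)/h\big)\Big)=O(d\log(2d)+\theta)$$

bits. The number of types is thus at most $\sqrt N(dT+1)\,2^{O(d\log\log n+\theta)}$. This is at most $N^{3/4}$ when $c$ is small enough.

**Equal types force an edge.** Let $b$ precede $b'$ and have the same type. Fix $k$, and use primes for the data of $b'$. We claim that $L\le L'+2h|I'|$.

Suppose first that $s=s'$, so that $w=w'$. If $\kappa=1$, then $|L-L'|<w$. If $\kappa<1$, then $\hat L\le\hat L'$ and the two offsets differ by less than $w$. Either way, $L<L'+w\le L'+2h|I'|$.

Now suppose that $s>s'$. The levels agree modulo $T$, so $s\ge M^Ts'$. The nodes share a segment, so $s'\ge M^Ts_k(f)$. By (2) and (3),

$$I'\subseteq[-h|I|,\ h|I|],\qquad L\le h|I'|.$$

If $L\le-h|I|$, then $L\le L'$. Otherwise equality of types gives $L'>-h|I'|$, and the claim follows again.

Symmetrically, $R\ge R'-2h|I'|$. Therefore

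$$P(b\mid b')\ge1-4dh=1-\tfrac12\min(\theta,1)>e^{-\theta}=\tau,$$

so $b'$ is a child of $b$.

Some type contains at least $\zeta N^{1/4}\ge\Delta+2$ nodes. Its first node has more than $\Delta$ children, a contradiction. $\square$

## C Proof: The Cost of a Margin

**Theorem 2** (for the graphs of Appendix A). *For some balanced $\sigma$, every embedding of $G_\sigma$ with margin $\gamma\in(0,1)$ satisfies $d\log(2d\Delta/\gamma)\ge c\Delta\log n$.*

*Proof.* We turn an embedding into a short description of $\sigma$. We may assume that $d\le r\log N\le N^{1/20}$, since otherwise the bound already holds.

Apply Lemma 3 with $\theta=\ln(1/\gamma)$, $\kappa=1$ and $M=\lceil(2d\Delta/\gamma)^C\rceil$. Note that $1/M$ and $7dM^{-2}$ are both less than $\gamma/3$. Choose a multiple $\tau^*$ of $1/M$ in the middle third of the gap between non-edge and edge probabilities.

Each $b$ occurring in $S$ has at least $\alpha_1N$ partners. By averaging, some $z^*$ makes

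$$S^*=\{(z,b)\in S:(z^*,b)\in S\}$$

satisfy $\mu(S^*)\ge\alpha_1^2=4\zeta$. Since $S^*\in\mathcal S$, we have $\nu(S^*)\ge3\zeta$. Call $(z,t)$ *useful* if $(z,\sigma_t(z))\in S^*$.

Let $B^*$ be the set of partners of $z^*$, which is a union of chains. Translate so that $0\in\operatorname{Box}(z^*)$. By (1),

$$\hat I_k(b)\subseteq[-3s_k(b),\,3s_k(b)]\qquad(b\in B^*).\tag{4}$$

**Blocks and segments.** For each $k$, sort $B^*$ by nonincreasing $s_k$, breaking ties by topological order. This order agrees with every chain. Split it into at most $\lceil N^{1/4}\rceil$ consecutive *blocks*, each of size at most $\lceil N^{3/4}\rceil$.

Cut each chain, with last node $f$, wherever a block number or one of the values $\min(s_k(b)/s_k(f),M^3)$ changes. All these quantities are monotone along the chain. We obtain $O(dN^{3/4})$ *segments* in total.

**Shapes and views.** The *shape* of $b\in B^*$ is the list of intervals $U_k=I_k(b)/s_k(b)$. They lie in $[-3,3]$ and have length greater than $1/M$. The *view* of a source $a$ from $b$ is the list of intervals $W_k=I_k(a)/s_k(b)$, with endpoints clipped to $[-3,3]$.

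Round all endpoints of shapes and views toward zero, to multiples of $M^{-3}$. The *score* of a rounded view on a rounded shape is $\prod_k|W_k\cap U_k|/|U_k|$. Clipping does not change any factor, and rounding changes each by at most $4M^{-2}$.

Fix a useful pair $(z,t)$, and put $a=a_z$ and $b=\sigma_t(z)$. Say that a node $b'$ in the segment of $b$ *passes* if the rounded view of $a$ from $b$ scores at least $\tau^*$ on the rounded shape of $b'$.

*Claim: $b$ is one of the last $r$ passing nodes in its segment.*

The node $b$ passes because $(a,b)$ is an edge. Consider a later passing node $b'$. Fix $k$, and write $I=I_k(a)$, $s=s_k(b)$ and $s'=s_k(b')$. If $s'=s$, then $I/s'=I/s$.

If $s'<s$, then $s'\ge M^3s_k(f)$, because the two nodes share a segment. Choose $y\in I\cap I_k(z)$. Since $f\succeq z$, equation (4) gives $|y|\le3M^{-3}s'$. Convexity of $I$ yields

$$I/s'\ \supseteq\ I/s+y(1/s'-1/s).$$

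The translation on the right has size at most $3M^{-3}$.

In both cases, $p_k(a\mid b')$ is at least the corresponding factor of the score minus $7M^{-2}$. Hence $P(a\mid b')\ge\tau^*-7dM^{-2}$, which exceeds every non-edge probability. So $b'$ is a child of $a$. Since $a$ has at most $r$ children in $B$, the claim follows.

**The description.** We first record $d$, $M$, $\tau^*$, the segment of each node of $B^*$, the block numbers of each segment, and all rounded shapes. This costs $O(N\log N+Nd\log M)$ bits.

A useful pair $(z,t)$ *collides* if there is a useful $(z,t')$ with $t'<t$ such that $\sigma_t(z)$ and $\sigma_{t'}(z)$ share a block in some coordinate. Each pair $(z,t)$ receives a two-bit tag and one of three records.

1. If it is not useful, record $\sigma_t(z)$. This takes $\log N+O(1)$ bits.
2. If it collides, record $t'$, the coordinate, and the index of $\sigma_t(z)$ in the shared block, listed in topological order.
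3. Otherwise, record the segment of $\sigma_t(z)$ and its rank among the last $r$ passing nodes.

A record of the second or third kind has $O(rdN^{3/4})=O(N^{0.85})$ possible values.

To read records of the third kind, the decoder also needs the rounded views. Fix $z$ and $k$. The nodes with such records lie in different blocks, so their segments tell the decoder how to sort them by $s_k$.

Let $x$ be an endpoint of $I_k(a_z)$. Along this sorted list, the clipped and rounded value of $x/s_k$ is monotone. It takes at most six values, because at most four meshes $s$ satisfy $M^{-3}\le|x|/s<3$. These values and the positions where they change cost $O(\log M+\log r)=O(\log M)$ bits. So all the views for one $z$ cost $O(d\log M)$ bits.

The decoder recovers the values of the third kind using the claim. It then recovers those of the second kind in increasing order of $t$. At least $3\zeta rN$ pairs are useful, so the total length is at most

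$$(1-0.45\zeta)\,rN\log N+O(rN+N\log N+Nd\log M).\tag{5}$$

**Counting.** The decoder depends only on $N$ and $r$. By Lemma 1 there are at least $\frac12(N/e)^{rN}$ balanced tuples. One of them therefore has no description shorter than $rN\log(N/e)-2$ bits. Fix that tuple, which does not depend on $\gamma$ or $d$.

For sufficiently large $\Delta_1$ and $n$, comparison with (5) gives $d\log M=\Omega(r\log N)$. This is the asserted inequality. The second bound in Theorem 2 follows, since either $d\ge\Delta\log n$ or $\log(2d\Delta/\gamma)=O(\log(\Delta\log n/\gamma))$. $\square$

## D Proof: Zero-Loss Dimension

### D.1 Upper Bound

**Proposition 1.** *A DAG of maximum degree at most $\Delta\ge3$ and depth at most $D\ge1$ has zero-loss dimension $O(\Delta\log(\Delta D))$.*

*Proof.* The *layer* of a node is the length of a longest path ending there. Let $\Gamma(a)$ consist of $a$ and its children. Put

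$$r=\Delta+1,\qquad D'=D+1,\qquad q=(2rD')^6,\qquad w=\lceil3\log q\rceil\le4.5\ln q.$$

**Colors.** Give each layer its own pool of $q$ colors, and give each color an independent uniform word in $[20r]^w$. Let $A(x,y)$ count the positions where the words of distinct colors $x,y$ agree, and set $A(x,x)=0$.

Conditional on the word of $x$, the variables $2^{A(x,y)}$ for $y\ne x$ are independent. They have mean $\mu_0=(1+1/(20r))^w$ and second moment $(1+3/(20r))^w\le q^{1/3}$.

Call $x$ *bad* if the average of $2^{A(x,y)}$ over some pool exceeds $\mu_0+1/r$. By Chebyshev's inequality, the expected number of bad colors is at most $D'^2r^2q^{1/3}\le q/r$. Fix words attaining this bound and discard the bad colors.

Now let each node independently choose a uniform remaining color from its layer's pool. We want the following for every node $a$.

- The nodes of $\Gamma(a)$ have distinct colors.
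- Every remaining color $x$ has a position at which it disagrees with all colors in $\Gamma(a)$ other than $x$.

If the second condition fails for $x$, then the values $A(x,\cdot)$ sum to at least $w$ over $\Gamma(a)$. By Markov's inequality, this has probability at most

$$2^{-w}\Big(\frac{\mu_0+1/r}{1-1/r}\Big)^r\le11\,q^{-3}e^{w/20}\le11\,q^{-2.7}.$$

Sum over the at most $qD'$ colors and add the probability of a repeated color. The conditions then fail at $a$ with probability at most $2r^2/q$. Each failure event shares variables with at most $r^2$ such events, including itself. Since $2er^4/q\le1$, the Lovász local lemma supplies a suitable coloring.

**Intervals.** Take two orders of the nodes, both increasing by layer and opposite to each other within each layer. Create one coordinate for each choice of an order, a position and a symbol. This gives $d=40rw=O(\Delta\log(\Delta D))$.

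In such a coordinate, *mark* the nodes whose word has the chosen symbol at the chosen position. For small $\delta>0$, put $\lambda(v)=\delta^{\pi(v)}$, where $\pi(v)$ is the rank of $v$ in the chosen order. Let $\ell(v)$ be the largest value of $\lambda$ on a marked child of $v$, or $0$ if there is none. Thus $\ell(v)\le\delta\lambda(v)$. Define

$$I(v)=\begin{cases}[-\lambda(v),\ \delta\lambda(v)]&\text{if $v$ is marked},\\ [-\ell(v),\ \lambda(v)]&\text{otherwise}.\end{cases}$$

Let $(i,j)$ be an edge. If either node is marked, then $I(j)\subseteq I(i)$. Otherwise $I(i)$ covers at least a fraction $1/(1+\delta)$ of $I(j)$. Hence $P(i\mid j)\ge1-d\delta$.

Let $(a,b)$ be a non-edge. If the layer of $b$ is at most that of $a$, then $b$ precedes $a$ in one of the two orders. In a coordinate using that order, $|I(a)|\le2\delta|I(b)|$.

Otherwise, use the position supplied for $a$ and the color of $b$, together with the symbol of $b$ at that position. Then $b$ is marked and $a$ is not. Moreover, $a$ has at most one marked child, and such a child lies in the layer of $b$. Choose the order in which $b$ precedes this child, if it exists. Then $\ell(a)\le\delta\lambda(b)$, so $|I(a)\cap I(b)|\le2\delta|I(b)|$.

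Every non-edge thus has probability at most $2\delta$. Letting $\delta\to0$ completes the proof. $\square$

### D.2 Lower Bound

**Proposition 2.** *For large $n$ and $3\le\Delta\le\sqrt n$, some $n$-node DAG of maximum degree at most $\Delta$ has zero-loss dimension $\Omega(\Delta\log n)$.*

*Proof.* Put $N=\lfloor n/3\rfloor$ and $r=\Delta-2$. Take a directed path

$$b_1\to\dots\to b_N\to z_1\to\dots\to z_N,$$

and let $B=\{b_1,\dots,b_N\}$ and $Z=\{z_1,\dots,z_N\}$. Given bijections $\sigma_1,\dots,\sigma_r:Z\to B$, add sources $a_z$ with children $z,\sigma_1(z),\dots,\sigma_r(z)$. Pad with isolated nodes. The maximum degree is at most $\Delta$.

For random bijections, a set $W$ of sources has no child in $U\subseteq B$ with probability at most $\exp(-r|U||W|/N)$. By a union bound over the $4^N$ pairs of sets, at least half of all tuples satisfy:

$$\text{for every nonempty }U\subseteq B,\text{ fewer than }\frac{2N^2}{r|U|}\text{ sources have no child in }U.\tag{6}$$

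Each graph arises from at most $r^{rN}$ tuples. So at least $\frac12(N/(er))^{rN}$ distinct graphs satisfy (6). We show that any such graph with zero-loss dimension at most $d$ can be described in $O(dN)$ bits. This gives $d=\Omega(r\log(N/r))$ for one of them, as required.

Take an embedding with edge probabilities at least $1-\varepsilon$ and non-edge probabilities at most $\varepsilon$, where $\varepsilon=\min(4^{-d}/2,\ 1/(1000N))$. Put $\eta=1/100$. If $u$ precedes $v$ on the path, then

$$|\operatorname{hull}(I_k(u)\cup I_k(v))|\le(1+\eta)|I_k(u)|.\tag{7}$$

Indeed, each of at most $2N$ steps adds at most $\varepsilon(1-\varepsilon)^{-2N}|I_k(u)|$ to the union of the intervals encountered.

**Features.** Put the origin at the center of $\operatorname{Box}(z_1)$, and write $w_k=|I_k(z_1)|$. In coordinate $k$, label $b\in B$ *small* if $|I_k(b)|\le8w_k$. Otherwise label it *left* if the midpoint of $I_k(b)$ is nonpositive, and *right* if it is positive. A *feature* is a pair consisting of a coordinate and a label. Each node of $B$ holds $d$ of the $3d$ features.

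Suppose that $b$ is a child of $a=a_z$, and that a later node $b'\in B$ has the same label in coordinate $k$. We claim that $p_k(a\mid b')\ge1/4$. Write $I=I_k(b)$ and $I'=I_k(b')$, and let $L'$ be the left endpoint of $I'$.

If $|I'|\ge|I|/16$, then (7) gives $|I'\setminus I_k(a)|\le(\eta+\varepsilon)|I|\le|I'|/2$. This case includes the label *small*, because then $|I|\le8w_k\le8(1+\eta)|I'|$.

Otherwise, assume by symmetry that the label is *left*. Applying (7) to $b'$ and $z_1$, and using the label, gives

$$-|I|/8\le-(1+\eta)|I'|\le L'\le-|I'|/2.$$

The left endpoint of $I_k(a)$ is at most $-|I|/2+\varepsilon|I|\le L'$. Also, $I_k(a)$ meets $I_k(z)$, which lies in $[-w_k,w_k]$ by (7). Its right endpoint is therefore at least $-w_k\ge-|I'|/8$. So $I_k(a)$ covers at least $3/8$ of $I'$, which proves the claim.

Since $4^{-d}>\varepsilon$, we obtain the following rule for each source $a$ and each $b\in B$:

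$$b\text{ is a child of }a\iff\text{each feature of }b\text{ is held by a child of }a\text{ at or before }b.\tag{8}$$

**The description.** Record all labels, using $O(dN)$ bits. Now fix a feature and list its holders in path order. For $j\ge0$, let $U_j$ consist of the first $\lceil2^jN/r\rceil$ holders, or the whole list if it is shorter.

For each source $a$, let $j(a)$ be the least $j$ such that $U_j$ contains a child of $a$ or is the whole list. Let $g(a)$ count the children of $a$ in $U_{j(a)}$.

By (6), fewer than $2N/2^j$ sources have $j(a)>j$. Also, each node of $B$ has at most $r$ parents among the sources. Consequently,

$$\sum_aj(a)\le4N,\qquad\sum_ag(a)4^{-j(a)}\le\sum_{j\ge0}r|U_j|4^{-j}\le4N.$$

A self-delimiting code for $(j(a),g(a))$ has length

$$O\big(1+j(a)+\log(1+g(a))\big)=O\big(1+j(a)+g(a)4^{-j(a)}\big).$$

Recording these pairs for all sources thus costs $O(N)$ bits per feature.

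To recover the children of $a$, scan from $b_N$ down to $b_1$. On reaching $b$, we already know all later children. A feature is held by a child at or before $b$ exactly when $g(a)$ exceeds the number of later children in $U_{j(a)}$. This is because $U_{j(a)}$ contains the first child holding that feature, if there is one. Rule (8) now decides whether $b$ is a child. The $O(dN)$ bits therefore determine the graph. $\square$

### D.3 Proof of Theorem 3

Part (b) follows from Propositions 1 and 2, since $D<n$. Proposition 1 also gives the upper bound in part (a). If $D$ is large and $D\ge\Delta^2$, Proposition 2 with $n=D$ gives the lower bound.

For the remaining values of $D$, it suffices to prove a lower bound $\Omega(\Delta\log\Delta)$ at depth one, for large $\Delta$. Erdős et al. [7] showed that there are height-two posets whose comparability graphs have maximum degree at most $\Delta$ and whose order dimension is $\Omega(\Delta\log\Delta)$. Direct each comparability from the top element to the bottom element.

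Suppose that this DAG has zero-loss dimension $d$. Choose an embedding with margin greater than $1-3^{-d}$. For an edge, every $p_k$ exceeds $2/3$. For a non-edge, some $p_k$ is below $1/3$. Hence $(i,j)$ is an edge exactly when $I_k(i)$ contains the middle third of $I_k(j)$ for every $k$.

For a top element $i$ and a bottom element $j$, this condition consists of $2d$ inequalities of the form $x_\ell(i)\ge y_\ell(j)$. Sorting all elements by the values in one inequality, with bottom elements first among ties, gives a linear extension. Every incomparable top element is placed before its bottom counterpart in one of these $2d$ extensions.

Two further extensions put all bottom elements first and use opposite orders within each side. Together, these $2d+2$ extensions realize the poset. Thus $d=\Omega(\Delta\log\Delta)$. $\square$
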